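# A short convergence proof for the non-monotone proximal gradient method with $L^0$-cost

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of $f+g$ on $L^2(\Omega)$, where $g(x)$ is the measure of the support of $x$ plus $\frac\alpha2\|x\|^2$ with $\alpha>0$. The objective is assumed to be bounded from below, and $\nabla f$ to be completely continuous. We give a short, self-contained proof of the convergence theorem of Kanzow and Wachsmuth for the proximal gradient method with averaged non-monotone linesearch: if a subsequence of iterates converges weakly and its step-sizes tend to $\gamma>0$, then it converges strongly to a $\gamma$-stationary point. A single comparison function replaces the pointwise analysis of the hard-thresholding operator. The proof yields convergence in $L^2(\Omega)$, and not only in $L^r(\Omega)$ for $r<2$.

## 1 Introduction

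Let $\Omega\subset\mathbb R^d$ be open and bounded, and let $X:=L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. This note deals with the following problem: Minimize

$$\phi(x):=f(x)+g(x),\qquad g(x):=|S(x)|+\frac\alpha2\|x\|^2. \tag{1}$$

Here, $f:X\to\mathbb R$ is differentiable, $\alpha>0$, and $S(x):=\{\omega\in\Omega: x(\omega)\ne0\}$ is the support of $x$. We write $|A|$ for the Lebesgue measure and $\chi_A$ for the characteristic function of a set $A$. A proximal gradient step from $x$ with step-size $t>0$ consists in minimizing

$$Q_t(x;y):=\langle\nabla f(x),y-x\rangle+\frac1{2t}\|y-x\|^2+g(y) \tag{2}$$

over $y\in X$. The difficulty in the convergence analysis is that bounded sequences of iterates have a priori only weak limit points, while $g$ is not weakly lower semicontinuous.

Kanzow and Wachsmuth [5] study this method with the averaged non-monotone linesearch of [3, 10]. Their main result [5, Theorem 3] assumes that $\phi$ is bounded from below, that $\nabla f$ is locally Lipschitz continuous on $X$ and completely continuous from $L^2(\Omega)$ to $L^q(\Omega)$ for some $q>2$, and that the step-sizes $(\gamma_k)$ are bounded. It states: if $x_k\rightharpoonup x^*$ and $\gamma_k\to\gamma>0$ along a subsequence, then this subsequence converges to $x^*$ in $L^r(\Omega)$ for all $r<2$, and $x^*$ minimizes $Q_\gamma(x^*;\cdot)$.

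The proof in [5] is a reduction to the argument of Wachsmuth [8], which is the simplest earlier one known to us. It is written out for a fixed step-size in Sections 3.1 and 3.2 of the preprint version of [8], where box constraints are allowed as well. It has the following stages:

1. The scalar proximal problem is solved, and its set-valued solution map is shown to have a closed graph.
2. Minimizers of (2) are shown to solve the scalar problem almost everywhere, and conversely.
3. The non-zero values of all iterates are bounded away from zero, uniformly in $k$.
4. This bounds the symmetric difference of consecutive supports, so that their characteristic functions form a Cauchy sequence in $L^1(\Omega)$.
5. The optimality condition on the support gives convergence of the subsequence in $L^r(\Omega)$, $r<2$.
6. A further subsequence converges almost everywhere, and stationarity follows from stages 1 and 2.

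The estimate in stage 4 goes back to Lu [6], and identification of the support was used earlier in [2]. Related arguments for other sparsity terms can be found in [7], which also records that the characteristic functions converge almost everywhere, and for $L^0$-constraints in [9].

From [8] we keep the idea of proving that the supports converge and then solving the optimality condition for $x_{k+1}$. The simplification is that *only the points entering the support have to be counted*, because a sequence of zeros and ones with finitely many upward jumps converges. The measure of the entering set and the optimality condition both come from one comparison in (2). This removes stages 1–3. Since we get convergence in $X$ itself, we can pass to the limit directly in (2), which removes stage 6.

There is a second benefit. Stage 3 requires the step-sizes of the whole sequence to stay away from zero, which is not among the stated hypotheses of [5, Theorem 3]. The one-sided count needs no such bound.

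No result on proximal gradient methods is used without proof. From measure theory we need the first Borel–Cantelli lemma and the dominated convergence theorem.

## 2 The method and its descent property

**Assumption 1** The data of problem (1) satisfy:

- $\alpha>0$, and $f:X\to\mathbb R$ is Fréchet differentiable,
- $\phi$ is bounded from below,
- $\nabla f:X\to X$ is completely continuous, that is, it maps weakly convergent sequences $z_k\rightharpoonup z$ to strongly convergent sequences $\nabla f(z_k)\to\nabla f(z)$.

As $\Omega$ is bounded, $L^q(\Omega)$ embeds continuously into $X$ for $q>2$. Hence, the hypotheses of [5, Theorem 3] imply Assumption 1.

**Definition 1** Let $\gamma>0$. A point $x\in X$ is $\gamma$-stationary if $Q_\gamma(x;x)\le Q_\gamma(x;y)$ for all $y\in X$.

This is [5, Definition 2], see also [1]. In [5], such points are also called $\gamma$-optimal. The method reads as follows.

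**Algorithm 1** Non-monotone proximal gradient method [3, 5]

Fix $\tau,\sigma,p\in(0,1)$, $0<\gamma_{\min}<\gamma_{\max}$, and $x_0\in X$. Put $\Phi_0:=\phi(x_0)$. For $k=0,1,\dots$:

1. Pick $t\in[\gamma_{\min},\gamma_{\max}]$.
2. Compute a minimizer $u$ of $Q_t(x_k;\cdot)$.
3. If $\phi(u)>\Phi_k-\frac{\sigma}{2t}\|u-x_k\|^2$, replace $t$ by $\tau t$ and return to step 2.
4. Put $x_{k+1}:=u$, $\gamma_k:=t$, and $\Phi_{k+1}:=(1-p)\Phi_k+p\,\phi(x_{k+1})$.

The convergence theorem concerns runs that produce infinitely many iterates, so we consider only those and omit the termination test. Note that $\gamma_k\le\gamma_{\max}$ by construction. We abbreviate $d_k:=x_{k+1}-x_k$.

The linesearch enters the main proof only through the following telescoping argument, which is due to De Marchi [3, Lemmas 4.2, 4.3].

**Lemma 1** *Under Assumption 1, the iterates of Algorithm 1 satisfy $\phi(x_k)\le\Phi_k$ and*

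$$\sum_{k=0}^\infty\frac1{\gamma_k}\|d_k\|^2<\infty. \tag{3}$$

*In particular, $d_k\to0$ in $X$.*

*Proof* The accepted point satisfies $\phi(x_{k+1})\le\Phi_k-\frac{\sigma}{2\gamma_k}\|d_k\|^2$. By the definition of $\Phi_{k+1}$,

$$\inf\phi\le\phi(x_{k+1})\le\Phi_{k+1}\le\Phi_k-\frac{p\sigma}{2\gamma_k}\|d_k\|^2.$$

Summation gives (3), and $\gamma_k\le\gamma_{\max}$ gives $d_k\to0$. □

## 3 Convergence for problems with $L^0$-cost

### 3.1 Proof of the convergence theorem

We begin with a single step of the method.

**Lemma 2** *Let $x\in X$ and $t>0$, and let $u$ minimize $Q_t(x;\cdot)$. Then*

$$\alpha u=-\chi_{S(u)}\Big(\nabla f(x)+\frac{u-x}{t}\Big) \tag{4}$$

*and*

$$|S(u)\setminus S(x)|\le\frac{1+\alpha t}{2t}\|u-x\|^2. \tag{5}$$

*Proof* Put $\lambda:=\alpha+t^{-1}$ and $z:=\lambda^{-1}(t^{-1}x-\nabla f(x))$. Completing the square gives

$$Q_t(x;y)=\frac\lambda2\|y-z\|^2+|S(y)|+c,$$

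where $c$ does not depend on $y$. For a measurable set $N\subset S(u)$, we compare $u$ with $y:=\chi_{S(u)\setminus N}\,z$. Both functions vanish outside $S(u)$, and $|S(y)|\le|S(u)|-|N|$. Thus, $Q_t(x;u)\le Q_t(x;y)$ implies

$$\frac\lambda2\int_{S(u)}(u-z)^2\,d\omega+|N|\le\frac\lambda2\int_N z^2\,d\omega.$$

The choice $N=\emptyset$ shows $u=z$ almost everywhere on $S(u)$, which is (4). The choice $N=S(u)\setminus S(x)$ gives (5), because $z=u=u-x$ almost everywhere on this set. □

For an infinite set $K\subset\mathbb N$, the symbols $\to_K$ and $\rightharpoonup_K$ denote convergence and weak convergence along $K$.

**Theorem 1** *Suppose that Assumption 1 holds, and let $(x_k)$ and $(\gamma_k)$ be produced by Algorithm 1. Let $K\subset\mathbb N$ be infinite with $x_k\rightharpoonup_K x^*$ in $L^2(\Omega)$ and $\gamma_k\to_K\gamma>0$.*

*Then $x_k\to_K x^*$ in $L^2(\Omega)$, and $x^*$ is $\gamma$-stationary.*

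Since $\Omega$ is bounded, the subsequence also converges in $L^r(\Omega)$ for all $r<2$. Hence, Theorem 1 contains [5, Theorem 3].

*Proof* *The supports converge.* Fix a representative of each $x_k$, and write $\chi_k:=\chi_{S(x_k)}$. By (5) and (3),

$$\sum_{k=0}^\infty|S(x_{k+1})\setminus S(x_k)|\le\frac{1+\alpha\gamma_{\max}}2\sum_{k=0}^\infty\frac1{\gamma_k}\|d_k\|^2<\infty.$$

By the Borel–Cantelli lemma, almost every $\omega$ lies in only finitely many of the sets $S(x_{k+1})\setminus S(x_k)$. For such $\omega$, the sequence $\chi_k(\omega)\in\{0,1\}$ is eventually non-increasing. Therefore, $(\chi_k)$ converges almost everywhere to a characteristic function $\chi$.

*The subsequence converges strongly.* From $d_k\to0$ and $\gamma>0$ we get

$$\gamma_k^{-1}d_k\to_K0. \tag{6}$$

With complete continuity, this implies $w_k:=\nabla f(x_k)+\gamma_k^{-1}d_k\to_K w:=\nabla f(x^*)$ in $X$. By (4), we have $\alpha x_{k+1}=-\chi_{k+1}w_k$. Hence,

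$$\|\alpha x_{k+1}+\chi w\|\le\|w_k-w\|+\|(\chi_{k+1}-\chi)w\|\to_K0,$$

where the last term tends to zero by dominated convergence with majorant $w^2$. As $d_k\to0$, both $x_{k+1}$ and $x_k$ converge to $-\chi w/\alpha$ along $K$. By uniqueness of weak limits, $x^*=-\chi w/\alpha$.

*The limit is stationary.* The formula for $x^*$ and dominated convergence give $|S(x^*)|\le\int_\Omega\chi\,d\omega=\lim_k|S(x_k)|$. Together with the strong convergence and (6), this yields for every $y\in X$

$$
\begin{aligned}
Q_\gamma(x^*;x^*)=g(x^*)&\le\lim_{k\in K}g(x_{k+1})=\lim_{k\in K}Q_{\gamma_k}(x_k;x_{k+1})\\
&\le\lim_{k\in K}Q_{\gamma_k}(x_k;y)=Q_\gamma(x^*;y).
\end{aligned}
$$

This is the claim. □

**Remark 1** There is no analogue of (5) for the points that leave the support. Take $f=0$, $\alpha=t=1$, and the constant function $x=\varepsilon\in(0,1)$. Then $u=0$ minimizes $Q_1(x;\cdot)$, so that $|S(x)\setminus S(u)|=|\Omega|$, whereas $\|u-x\|^2=\varepsilon^2|\Omega|$. A two-sided estimate therefore needs information about the step that produced $x$. This is the purpose of stage 3 of the earlier argument. In contrast, (5) holds for every $x\in X$, and its factor $1/t$ is exactly the weight that appears in (3).

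### 3.2 A consequence for the step-sizes

The proof of [5, Theorem 3] is complete at this point, and it did not use local Lipschitz continuity of $\nabla f$. As a supplement, we show that this property makes the hypothesis $\gamma>0$ redundant. We use the known backtracking argument of [4, Proposition 3.2], [3, Lemma 4.4, Corollary 4.5], and [5, Lemma 3]. It applies because convergence of the supports was obtained without a lower bound on the step-sizes.

**Corollary 1** *Suppose that Assumption 1 holds and that $\nabla f$ is locally Lipschitz continuous. If the iterates of Algorithm 1 satisfy $x_k\rightharpoonup_K x^*$, then $\inf_{k\in K}\gamma_k>0$ and $x_k\to_K x^*$ in $L^2(\Omega)$. Moreover, $x^*$ is $\gamma$-stationary for each accumulation point $\gamma$ of $(\gamma_k)_{k\in K}$.*

*Proof* It suffices to prove the first claim, as the others then follow by applying Theorem 1 to subsequences. Suppose it fails. After shrinking $K$, we have $\gamma_k\to_K0$ and $\gamma_k<\gamma_{\min}$ for $k\in K$. For these $k$, the step-size $t_k:=\gamma_k/\tau$ was tried, and its trial point $u_k=x_k+e_k$ was rejected. Minimality of $u_k$ gives

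$$\langle\nabla f(x_k),e_k\rangle+\frac1{2t_k}\|e_k\|^2+g(u_k)\le g(x_k). \tag{7}$$

Here, $g(u_k)\ge0$, while $\nabla f(x_k)$ and $g(x_k)\le|\Omega|+\frac\alpha2\|x_k\|^2$ are bounded on $K$. Hence, $e_k\to_K0$.

The rejection and Lemma 1 give $\phi(u_k)>\phi(x_k)-\frac\sigma{2t_k}\|e_k\|^2$, and in particular $e_k\neq0$. By the mean-value theorem, $f(u_k)-f(x_k)=\langle\nabla f(\xi_k),e_k\rangle$ for some $\xi_k$ on the segment from $x_k$ to $u_k$. Combining these two facts with (7) and the Cauchy–Schwarz inequality, we obtain

$$\frac{1-\sigma}{2t_k}\|e_k\|\le\|\nabla f(\xi_k)-\nabla f(x_k)\|. \tag{8}$$

The right-hand side tends to zero along $K$, since $\xi_k\rightharpoonup_Kx^*$.

Next, we add the inequalities $Q_{\gamma_k}(x_k;x_{k+1})\le Q_{\gamma_k}(x_k;u_k)$ and $Q_{t_k}(x_k;u_k)\le Q_{t_k}(x_k;x_{k+1})$. As $\gamma_k<t_k$, this gives $\|d_k\|\le\|e_k\|$, so (8) implies (6). The first two parts of the proof of Theorem 1 use $\gamma_k\to_K\gamma>0$ only to obtain (6). Therefore, $x_k\to_Kx^*$ and $\xi_k\to_Kx^*$ strongly. If $L$ is a Lipschitz constant of $\nabla f$ near $x^*$, then (8) yields $1-\sigma\le2Lt_k$ for large $k\in K$. This contradicts $t_k\to_K0$. □
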